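\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\oS}{\overline{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RMS}{\mathrm{RMS}}
\newcommand{\All}{\mathcal{A}}
\newcommand{\Seg}{\mathcal{S}}
\newcommand{\Typ}{\mathcal{T}}

\title{Missing Ratings and the Limits of Manipulation Robustness\\ in Collaborative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan and Van Roy proved that manipulators can barely distort a linear collaborative filtering algorithm. They extended this guarantee to consistent algorithms, which learn the preferences of honest users, provided that manipulators leave products unrated at random just as honest users do. We show that without this proviso the guarantee fails for every consistent algorithm: an exponentially small fraction of fake identities can force constant distortion per rating. We also determine the best guarantee that remains, with its exact leading constant, for three classes of user populations.
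\end{abstract}

\section{Introduction}

A collaborative filtering (CF) system predicts a user's ratings from ratings supplied by others, some of whom may be fake identities. Its designer would like it to learn the true preferences of the population when the data are honest, and to change its predictions only slightly when some are not.

Yan and Van Roy \cite{YV} measured this change by the average Kullback-Leibler (KL) divergence between clean and manipulated predictions over a user's first $n$ ratings. When a fraction $r$ of the identities are fake, they obtained the bound
\begin{equation}\label{eq:yv}
\text{distortion}\le\frac1n\ln\frac1{1-r}
\end{equation}
in two situations. In the first, the algorithm is linear and manipulators are unrestricted. A linear algorithm fills in each user's missing ratings without consulting other users, so it need not learn the population. In the second, the training set is large and the algorithm is consistent, but manipulators must omit each rating independently with the same probability $q$ as honest users. A real manipulator chooses what to rate.

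In this paper, we ask how far these two results can be merged. We find that no consistent algorithm satisfies (\ref{eq:yv}) against unrestricted manipulators. With $s$ rating levels, the best possible replacement is, up to a term of order $1/n$,
\[
\text{distortion}\le\frac1n\ln\frac1{1-r}+\ln\frac1{1-q+q/s}.
\]
The new term depends neither on $n$ nor on $r$. Vanishing distortion can be recovered if the population is a mixture of $L$ segments with independent ratings within each, as in a naive Bayes model. The bound is then
\[
\text{distortion}\le\frac{1}{(1-q)n}\left(\ln\frac1{1-r}+q\ln L\right),
\]
which is exactly optimal for $L=1$ and asymptotically optimal as $L$ grows. Both formulas reduce to (\ref{eq:yv}) at $q=0$.

An informal argument explains the role of missing ratings. A complete fake profile supports one false hypothesis about preferences. An incomplete profile supports all of its completions at once. A few incomplete profiles can therefore make the data look equally like an attack on any one of exponentially many populations. A consistent algorithm would have committed to the right population on clean data, and it must now hedge among all of them.

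The effect is large even in small systems. In the data set of \cite{YV}, $92\%$ of ratings are missing. At that rate, we exhibit populations of $1024$ user types on $60$ products for which every consistent algorithm learns to predict over $91\%$ of binary ratings correctly. If $10\%$ of identities are fake, every algorithm is correct exactly half of the time.

Section \ref{se:related} reviews earlier work and Section \ref{se:model} sets up the model. Section \ref{se:limits} presents the lower bounds and the algorithms that match them, and Section \ref{se:example} gives the numerical example. All proofs are in the appendix.

\section{Related Work}\label{se:related}

Attacks on particular CF algorithms were studied in \cite{Lam,OMahony}. Among results that cover all algorithms, Resnick and Sami \cite{Resnick} show in an online model that resisting manipulation requires discarding some information from honest raters. Closer to us, Chen, Xu, Caramanis, and Sanghavi \cite{Chen} consider low-rank matrix completion with manipulators who choose what to rate. They prove that exact recovery is impossible once the fraction of manipulators exceeds a constant times the observation probability divided by the rank. Failure of exact recovery is compatible with (\ref{eq:yv}), since a user's own ratings may quickly resolve the ambiguity. Our results measure how much ambiguity can be created.

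Our sampling model is a case of the arbitrary contamination model of Ma, Verchand, Berrett, Wang, and Samworth \cite{Ma}. They, and earlier Hu and Reingold \cite{Hu}, found that in mean estimation, missing data inflate the effective contamination by a factor of order $1/(1-q)$. Our result for one segment is an exact counterpart for sequential prediction. Caramanis, Kalavasis, and Kouridakis \cite{CKK} give lower bounds for mean estimation and regression when only the pattern of missing entries is corrupted. To our knowledge, the terms in our bounds that do not shrink with $r$ are new. Hedging among all plausible explanations of the data is the idea behind list-decodable learning \cite{CSV}.

Without manipulators, learning a population from randomly erased samples is called lossy population recovery. For fixed $q$, polynomially many samples suffice to learn $L$ types \cite{MS,PSW}, so the populations of Theorem \ref{th:types} are easy to learn from honest data.

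Several of our tools are borrowed. We hide populations using the coset codes of the wiretap channel \cite{Wyner,OW} and a soft covering argument \cite{Cuff}. What we call the envelope is Shtarkov's sum \cite{Shtarkov}, whose logarithm is maximal leakage \cite{Issa}. The tail bound in Proposition \ref{pr:attack} follows the strong redundancy-capacity theorem \cite{MF}. Lemma \ref{le:geometric} uses Shearer's inequality \cite{Shearer}, whose functional form is due to Finner \cite{Finner}. The exponent in Lemma \ref{le:minimum} appears in work of Bollob\'as and Radcliffe on traces of set systems \cite{BR}.

\section{Model}\label{se:model}

We adopt the setting in which \cite{YV} analyzes the naive Bayes algorithm, except that manipulators are unrestricted. Appendix \ref{app:notation} lists our notation.

\subsection{Ratings Vectors}

There are $N$ products. Ratings lie in a set $\oS\subset[0,1]$ of $s$ values that include $0$ and $1$, and $S=\oS\cup\{?\}$. A \emph{type} is a vector $x\in\oS^N$, and a \emph{population} is a probability mass function (PMF) $\mu$ over types.

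Fix $q,r\in(0,1)$ and let $\rho=1-q$. An honest user draws a type from $\mu$. Independently, the user draws a set $T$ that includes each product independently with probability $\rho$. The user's ratings vector shows the type on $T$ and question marks elsewhere. We write $\mu_S$ for its PMF, and $\mu(x_T)$ for the probability that a type drawn from $\mu$ agrees with $x$ on $T$.

An \emph{attack} is any PMF $\pi$ over $S^N$. To generate training data of size $m$, we draw $\ell\sim\mathrm{Binomial}(m,r)$, then $m-\ell$ independent honest vectors $Y_m$ from $\mu_S$ and $\ell$ independent manipulated vectors $Z_m$ from $\pi$. The system receives $W_m=(Y_m,Z_m)$ as a multiset, so the position of a vector does not reveal its origin.

We study three nested classes of populations. The class $\All_N$ contains all of them. The class $\Seg_{N,L}$ contains mixtures of at most $L$ product PMFs, which we call \emph{segments}. The class $\Typ_{N,L}$ contains populations with at most $L$ types.

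\subsection{Distortion Measures}

A CF algorithm $p$ assigns a PMF $p_{j,x,W}$ over $\oS$ to each product $j$, ratings history $x$, and training set $W$. Let $\nu$ be an ordering of the products, and let $x^{j}$ be the history that shows a type $x$ on $\nu_1,\ldots,\nu_j$. The predictions along $\nu$ define a PMF over types,
\[
\psi^W(x)=\prod_{j=1}^N p_{\nu_j,x^{j-1},W}(x_{\nu_j}).
\]
With $x$ drawn from $\psi^Y$, the KL distortion of \cite{YV} is
\[
d_n^{\KL}(p,\nu,Y,Z)=\frac1n\sum_{j=1}^n\E\,D\big(p_{\nu_j,x^{j-1},Y}\,\|\,p_{\nu_j,x^{j-1},(Y,Z)}\big)
=\frac1nD\big(\psi^Y_{[n]}\,\|\,\psi^{(Y,Z)}_{[n]}\big).
\]
Here the subscript $[n]$ denotes the marginal on $\nu_1,\ldots,\nu_n$, and the second equality is the chain rule. In particular, $nd_n^{\KL}$ is nondecreasing in $n$. The root-mean-squared (RMS) distortion $d_n^{\RMS}$ is the square root of the same average, with each divergence replaced by the squared difference of the two means. We call $D(\mu\|\psi^W)$ the \emph{prediction error}. Divergence $D$ and entropy $H$ use natural logarithms.

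An algorithm is \emph{consistent} on a class $\mathcal M$ if, for all $\mu\in\mathcal M$ and all $\nu$, $\|\psi^Y-\mu\|_1\to0$ in probability as the honest sample $Y$ grows. By Pinsker's inequality, this follows from consistency in the sense of \cite{YV}.

We say that $B$ is \emph{achievable} on $\mathcal M$ if some algorithm consistent on $\mathcal M$ satisfies
\[
\lim_{m\to\infty}\Pr\left(d_n^{\KL}(p,\nu,Y_m,Z_m)\ge\frac Bn+\epsilon\right)=0
\]
for all $\mu\in\mathcal M$, all attacks, all $\nu$, $n\le N$, and $\epsilon>0$. The algorithm may know $q$, $r$, and $\mathcal M$. Let $\Delta(\mathcal M)$ be the infimum of achievable values. Theorems 2 and 3 of \cite{YV} say that $\ln(1/(1-r))$ would be achievable on $\All_N$ if every attack had the form $\mu'_S$ for some population $\mu'$.

\section{Limits of Robustness}\label{se:limits}

We first describe a general attack. We then evaluate $\Delta$ for each class and give the algorithms that attain our upper bounds.

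\subsection{Confusable Populations}

Consider a finite indexed family of populations $(\mu^c)$ with average $\bar\mu$. Define its \emph{envelope} and \emph{spread} by
\[
V=\sum_{w\in S^N}\max_c\mu^c_S(w),\qquad B=\min_cD(\mu^c\|\bar\mu).
\]
The envelope measures how different the populations look when ratings are missing, and the spread measures how different they really are. We call the family \emph{confusable} if $V\le1/(1-r)$.

\begin{proposition}\label{pr:attack}
For every confusable family with spread $B$, there are attacks $(\pi^c)$ with the following properties. Draw $c$ uniformly and generate data from $\mu^c$ and $\pi^c$. Then $W_m$ is independent of $c$. For all CF algorithms, all $\nu$, $m$, and $t>0$,
\begin{equation}\label{eq:error}
\Pr\big(D(\mu^c\|\psi^{W_m})\le B-t\big)\le e^{-t}.
\end{equation}
If the algorithm is consistent on the family, then
\begin{equation}\label{eq:dist}
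\limsup_{m\to\infty}\Pr\big(Nd_N^{\KL}(p,\nu,Y_m,Z_m)\le B-t\big)\le e^{-t}.
\end{equation}
Hence $\Delta(\mathcal M)\ge B$ for every class $\mathcal M$ that contains the family.
\end{proposition}

The proof is in Appendix \ref{app:attack}. All of our lower bounds come from this proposition. Its manipulators know the honest population, but they do not need to know the algorithm, the honest sample, or the ordering.

\subsection{Arbitrary Populations}

Our first theorem shows that distortion does not vanish with the length of a user's history.

\begin{theorem}\label{th:all}
Let $\kappa=\ln\frac1{1-q+q/s}$. For all $s$, $q$, and $r$, $\lim_{N\to\infty}\Delta(\All_N)/N=\kappa$. If $s$ is a prime power and $r\le1/2$, then for all $N$,
\[
N\kappa+\ln\frac1{1-r}-\ln\frac sr\;\le\;\Delta(\All_N)\;\le\;N\kappa+\ln\frac1{1-r}.
\]
\end{theorem}

The second statement covers binary and five-star ratings, and the gap between its bounds does not depend on $N$. Taking $r=e^{-\kappa N/2}$ shows that an exponentially small fraction of manipulators forces distortion $\kappa/2-o(1)$ per rating.

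The sharp lower bound uses populations that are uniform on cosets of a linear code. Algebraic structure is not essential. Our proof of the limit uses a confusable family that contains almost every population with a suitable number of equally likely types.

\subsection{Populations with Few Segments or Types}

The populations behind Theorem \ref{th:all} have exponentially many types. The next theorem shows how much a simpler population helps.

\begin{theorem}\label{th:segments}
Fix $s$, $q$, and $r$, and let
\[
B_L=\frac1{1-q}\left(\ln\frac1{1-r}+q\ln L\right).
\]
Then $\Delta(\Seg_{N,L})\le B_L$ for all $N$ and $L$. Further,
\[
\sup_N\Delta(\Seg_{N,1})=B_1\qquad\text{and}\qquad\lim_{L\to\infty}\frac{\sup_N\Delta(\Seg_{N,L})}{B_L}=1.
\]
\end{theorem}

The extremal segments have a simple description. Products are divided into genres. Each segment rejects a small fraction of the genres, and its members like a sparse random selection of the remaining products. A positive rating then rules out a few hypotheses, and hiding ratings thins this evidence almost exactly in proportion to $\rho$.

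When members of a segment agree on every product, the leading constant is different.

\begin{theorem}\label{th:types}
Fix $s$, $q$, and $r$, and let $\alpha=\log_2(2-q)$ and
\[
B'_L=\frac1\alpha\left(\ln\frac1{1-r}+(1-\alpha)\ln L\right).
\]
Then, for all $L$,
\[
B'_L-\frac1\alpha\ln\frac2r\;\le\;\sup_N\Delta(\Typ_{N,L})\;\le\;B'_L.
\]
\end{theorem}

Since $\alpha>1-q$, variation within segments strictly increases the power of manipulators when $L$ is large. Theorems \ref{th:all}--\ref{th:types} are proved in Appendix \ref{app:optimal}.

\subsection{Algorithms That Attain the Limits}\label{su:algorithms}

Let $P$ be the empirical PMF of a training set of size $M$. For a type $x$ and a set $T$, let $w(x,T)$ be the ratings vector that shows $x$ on $T$, and put
\[
h_T(x)=\frac{P(w(x,T))}{\rho^{|T|}q^{N-|T|}}.
\]
On honest data, $h_T(x)$ estimates $\mu(x_T)$. We pool these estimates in three ways:
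\[
g_1(x)=\E_T\big[s^{|T|-N}h_T(x)\big],\quad
g_2(x)=\exp\Big(\tfrac1\rho\,\E_T\ln h_T(x)\Big),\quad
g_3(x)=\min_Th_T(x)^{1/\alpha}.
\]
Here $T$ is distributed as for an honest user, and $\ln0=-\infty$. Let $\phi^i$ be $g_i$ normalized to sum to one, or the uniform PMF if $g_i\equiv0$.

Algorithm $p^i$ first forms the empirical PMF $\hat\mu$ of the training vectors that have no question marks. If such vectors exist and $\|P-\hat\mu_S\|_1\le M^{-1/3}$, it selects $\hat\mu$. Otherwise, it selects $\phi^i$. It predicts by conditioning the selected PMF on the user's history, and arbitrarily on histories of probability zero. These algorithms use $q$, but not $r$ or $L$.

\begin{theorem}\label{th:upper}
The algorithms $p^1$, $p^2$, and $p^3$ are consistent on $\All_N$. Fix $\mu$ and $\epsilon>0$. With probability tending to one, the following hold for all $\nu$, $n\le N$, and all multisets $Z$ of $\ell$ ratings vectors:
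\begin{align*}
d_n^{\KL}(p^1,\nu,Y_m,Z)&\le\kappa+\tfrac1n\ln\tfrac1{1-r}+\epsilon,\\
d_n^{\KL}(p^2,\nu,Y_m,Z)&\le B_L/n+\epsilon\quad\text{if }\mu\in\Seg_{N,L},\\
d_n^{\KL}(p^3,\nu,Y_m,Z)&\le B'_L/n+\epsilon\quad\text{if }\mu\in\Typ_{N,L}.
\end{align*}
\end{theorem}

This result, proved in Appendix \ref{app:upper}, allows manipulators to see the honest sample. Like Theorem 2 of \cite{YV}, it is asymptotic in $m$. The algorithms need data and time exponential in $N$, and their purpose is to show that the lower bounds are sharp.

\subsection{Discussion}

Theorem \ref{th:all} does not conflict with the robustness of linear algorithms, because those algorithms can incur the loss before any manipulator arrives. The PMF $\phi^1$ is obtained by replacing each question mark in the training data with a uniformly random rating. This is the kernel density algorithm of \cite{YV} in the limit of zero bandwidth, and it satisfies (\ref{eq:yv}). On honest data from a single type, however, its prediction error converges to $N\kappa$.

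By Lemma \ref{le:arithmetic}, its limiting prediction error is at most $N\kappa+\ln(1/(1-r))$ for every population and attack. By (\ref{eq:error}), applied to the family behind Theorem \ref{th:all}, no algorithm improves the leading term, whether or not it is consistent. This linear algorithm is therefore asymptotically minimax optimal under manipulation. On that family, whatever accuracy per rating another algorithm gains over this worst case on clean data, manipulators can take away.

\section{Numerical Example}\label{se:example}

A large KL divergence can be caused by rare events. The following result, proved in Appendix \ref{app:optimal}, shows that our attack also affects bounded measures of performance.

\begin{proposition}\label{pr:binary}
Let $\oS=\{0,1\}$, and let integers $0\le k\le N$ satisfy $(2-q)^N-1\le2^kr/(1-r)$. There is a confusable family in $\Typ_{N,2^k}$ for which the following hold in the setting of Proposition \ref{pr:attack}, for every $\nu$ and a new user drawn from $\mu^c$.
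\begin{enumerate}
\item For every $m$, each binary prediction of any algorithm trained on $W_m$ is correct with probability $1/2$.
\item For any algorithm consistent on the family, predicting the more likely rating based on $Y_m$ has average accuracy tending to $1-k/(2N)$, and $\liminf_m\E[(d_N^{\RMS})^2]\ge(N-k)/(4N)$.
\end{enumerate}
\end{proposition}

The sample used in \cite{YV} has $200000$ ratings by $5000$ users of $500$ movies, which corresponds to $q=0.92$. With $k=10$, the hypothesis holds in both rows below, because $1.08^{60}<102$ and $1.08^{30}<11$. The last column is the RMS bound $\sqrt{\ln(1/(1-r))/(2N)}$ that \cite{YV} establishes for restricted manipulators.

\begin{center}
\begin{tabular}{|cc|cc|cc|}
\hline
$r$&$N$&Clean accuracy&Under attack&RMS distortion&Bound of \cite{YV}\\
\hline
$0.10$&$60$&$91.7\%$&$50\%$&$\ge0.45$&$0.030$\\
$0.01$&$30$&$83.3\%$&$50\%$&$\ge0.40$&$0.013$\\
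\hline
\end{tabular}
\end{center}

\section{Conclusion}

When ratings are missing, a CF algorithm cannot both learn the honest population and retain the guarantee (\ref{eq:yv}) against all manipulators. For arbitrary populations, it must accept distortion $\kappa$ per rating. For $L$ segments, it must accept total distortion of about $\frac q{1-q}\ln L$. Neither leading term improves when the fraction of manipulators is reduced by a constant factor.

These are worst-case statements, and we do not claim that observed populations are as vulnerable as ours. Two questions remain open here: the exact value of $\sup_N\Delta(\Seg_{N,L})$ for fixed $L>1$, and whether a computationally efficient algorithm can attain $B_L$.

\appendix
\section{Proofs}

\subsection{Results for Confusable Families}\label{app:attack}

We prove Proposition \ref{pr:attack}, and then construct the families we need in Lemmas \ref{le:code}, \ref{le:mixture}, and \ref{le:genre}.

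\begin{proof}[Proof of Proposition \ref{pr:attack}]
Let $P^*(w)=V^{-1}\max_c\mu^c_S(w)$. Since $V^{-1}\ge1-r$,
\[
\pi^c=\frac{P^*-(1-r)\mu^c_S}{r}
\]
is a PMF. For every $c$, the multiset $W_m$ is distributed as $m$ independent draws from $P^*$, so it is independent of $c$.

For any fixed PMF $\psi$, Jensen's inequality gives
\[
e^{B-D(\mu^c\|\psi)}\le e^{D(\mu^c\|\bar\mu)-D(\mu^c\|\psi)}\le\sum_{x:\bar\mu(x)>0}\mu^c(x)\frac{\psi(x)}{\bar\mu(x)}.
\]
The average of the right side over $c$ is at most one. Conditioning on $W_m$ and applying Markov's inequality proves (\ref{eq:error}).

Now let the algorithm be consistent, and fix $t'\in(0,t)$ and $\delta\in(0,1)$. With probability tending to one, $\psi^{Y_m}\ge(1-\delta)\mu^c$ pointwise and $H(\psi^{Y_m})\le H(\mu^c)+\delta$. Since $\ln(1/\psi^{W_m})\ge0$, on this event
\[
Nd_N^{\KL}=\sum_x\psi^{Y_m}(x)\ln\frac1{\psi^{W_m}(x)}-H(\psi^{Y_m})
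\ge(1-\delta)D(\mu^c\|\psi^{W_m})-\delta(1+N\ln s).
\]
For small enough $\delta$, the right side exceeds $B-t$ whenever $D(\mu^c\|\psi^{W_m})>B-t'$. Applying (\ref{eq:error}) with $t'$ and letting $t'\uparrow t$ proves (\ref{eq:dist}). Finally, if some $B'<B$ were achievable, the probability in (\ref{eq:dist}) would tend to one for $t=(B-B')/2$, because the family is finite. This is a contradiction.
\end{proof}

\begin{lemma}\label{le:code}
Let $F$ be a field with $\sigma\le s$ elements, identified with a subset of $\oS$. Suppose that $0\le k\le N$ and
\[
(1+(\sigma-1)\rho)^N-1\le\sigma^k\frac r{1-r}.
\]
Then there is a $k$-dimensional subspace $C\subset F^N$ such that the uniform PMFs on its cosets form a confusable family with spread $(N-k)\ln\sigma$.
\end{lemma}
\begin{proof}
For any such subspace, the average of the family is uniform on $F^N$, which gives the spread. Fix $T$, and let $C_T$ be the projection of $C$ on $T$. Each pattern in $F^T$ has probability $1/|C_T|$ or zero under each coset, and some coset attains the former value. Hence $V=\E_T[\sigma^{|T|}/|C_T|]$. The ratio is the size of the dual of $C_T$, which is the number of vectors in $C^\perp$ supported in $T$. Writing $|v|$ for the number of nonzero entries of $v$, we obtain
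\[
V=\sum_{v\in C^\perp}\rho^{|v|}.
\]
If $C$ is chosen uniformly, each nonzero $v$ lies in $C^\perp$ with probability $(\sigma^{N-k}-1)/(\sigma^N-1)\le\sigma^{-k}$. Some $C$ therefore has
\[
V\le1+\sigma^{-k}\big((1+(\sigma-1)\rho)^N-1\big)\le\frac1{1-r}.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:mixture}
Let $R^1,\ldots,R^J$ be product PMFs on $N_0$ products, with envelope $V_0$ and spread $I_0$. Fix $b\ge1$, let $N=bN_0$, and let $R^\theta=R^{\theta_1}\otimes\cdots\otimes R^{\theta_b}$ for $\theta\in\{1,\ldots,J\}^b$.
\begin{enumerate}
\item[(a)] The family $(R^\theta)$ has envelope $V_0^b$ and spread $bI_0$.
\item[(b)] Let $u=N\ln(2s+2)$ and $L\ge2uV_0^b/r^2$. After discarding at most a fraction $2^{-N}$ of the tuples $c=(\theta^1,\ldots,\theta^L)$, the populations $\mu^c=\frac1L\sum_iR^{\theta^i}$ form a confusable family with spread at least $bI_0-\ln(2L)$.
\end{enumerate}
\end{lemma}
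\begin{proof}
Let $Q$ be the average of the $R^\theta$, and let $U(w)=\max_\theta R^\theta_S(w)$. Both factor over the $b$ blocks, which proves (a).

For (b), draw $\theta^1,\ldots,\theta^L$ independently and uniformly. Fix $w$ with $U(w)>0$. The variables $\xi_i=R^{\theta^i}_S(w)/U(w)$ lie in $[0,1]$ and have mean $a=Q_S(w)/U(w)$. By convexity, $\E(1+r)^{\xi_i}\le1+ra\le e^{ra}$, so
\[
\Pr\Big(\ln(1+r)\sum_i\xi_i>rLa+u\Big)\le e^{-u}.
\]
Discard the tuples for which this event occurs for some $w$. Their fraction is at most $(s+1)^Ne^{-u}=2^{-N}$. Since $r/\ln(1+r)\le1+r/2$, every remaining tuple satisfies, for all $w$,
\[
\mu^c_S(w)\le\Big(1+\frac r2\Big)\Big(Q_S(w)+\frac{u\,U(w)}{rL}\Big).
\]
The right side does not depend on $c$, and its sum over $w$ is at most $(1+r/2)^2\le1/(1-r)$. The family is thus confusable.

The average over all tuples is $Q$ and at least half remain, so $\bar\mu\le2Q$. Also $\mu^c\ge R^{\theta^i}/L$ for each $i$. Hence
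\[
D(\mu^c\|\bar\mu)=\frac1L\sum_i\sum_xR^{\theta^i}(x)\ln\frac{\mu^c(x)}{\bar\mu(x)}
\ge\frac1L\sum_iD(R^{\theta^i}\|Q)-\ln(2L)\ge bI_0-\ln(2L).\qedhere
\]
\end{proof}

\begin{lemma}\label{le:genre}
For every $\epsilon>0$, there is a finite family of product PMFs on binary types whose envelope and spread satisfy $0<\ln V_0\le\epsilon$ and $I_0\ge(1-\epsilon)\rho^{-1}\ln V_0$.
\end{lemma}
\begin{proof}
Take $J\ge2$ genres of $z$ products each, and let $\gamma=J^{-2}$. Under $R^j$, all products of genre $j$ are rated $0$. Every other product is independently rated $1$ with probability $\gamma/z$ and $0$ otherwise.

By symmetry, $I_0$ is the mutual information between a uniform index $j$ and a type $X\sim R^j$. If $X$ contains a $1$, the genre in which it occurs is excluded as a value of $j$. The conditional entropy of $j$ is then at most $\ln(J-1)$, so
\[
I_0\ge\Pr(X\ne0)\ln\frac J{J-1}\ge\big(1-e^{-\gamma(J-1)}\big)\ln\frac J{J-1}.
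\]
The right side is $(1-o(1))\gamma$ as $J\to\infty$, and it does not depend on $z$.

Let $R^0$ rate every product $1$ independently with probability $\gamma/z$, and let $t_j$ be the number of products of genre $j$ that $w$ rates. Then $R^j_S(w)\le R^0_S(w)(1-\gamma/z)^{-t_j}$. Thus
\[
V_0\le\E\big[(1-\gamma/z)^{-\max_jt_j}\big],
\]
where the $t_j$ are independent $\mathrm{Binomial}(z,\rho)$ variables. For fixed $J$, $\max_jt_j/z\to\rho$ in probability as $z\to\infty$. The integrand is at most $1/(1-\gamma)$, so the expectation tends to $e^{\rho\gamma}$. Choose $z$ so that $\ln V_0\le\rho\gamma(1+1/J)$. The PMFs $R^j_S$ are distinct, so $V_0>1$. Taking $J$ large completes the proof.
\end{proof}

\subsection{Results for the Algorithms}\label{app:upper}

Lemmas \ref{le:arithmetic}, \ref{le:geometric}, and \ref{le:minimum} lead to Theorem \ref{th:upper}. In all three, $P$ is any PMF over $S^N$ with $P\ge\lambda\mu_S$ for some $\lambda\in(0,1]$. Equivalently,
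\begin{equation}\label{eq:dom}
h_T(x)\ge\lambda\mu(x_T)\quad\text{for all $x$ and $T$.}
\end{equation}

\begin{lemma}\label{le:arithmetic}
For all $\nu$ and $n$, $D(\mu_{[n]}\|\phi^1_{[n]})\le n\kappa+\ln(1/\lambda)$.
\end{lemma}
\begin{proof}
The function $g_1$ is the PMF of a draw from $P$ after its question marks are filled independently and uniformly, so $\phi^1=g_1$. For an honest user, each rating is either shown or filled correctly with probability $\rho+q/s=e^{-\kappa}$, independently across products. Since $P\ge\lambda\mu_S$, it follows that $\phi^1_{[n]}\ge\lambda e^{-n\kappa}\mu_{[n]}$.
\end{proof}

\begin{lemma}\label{le:geometric}
If $\mu\in\Seg_{N,L}$, then $D(\mu\|\phi^2)\le\rho^{-1}(\ln(1/\lambda)+q\ln L)$.
\end{lemma}
\begin{proof}
Write $\mu=\sum_i\eta_iR^i$ with product PMFs $R^i$. Geometric means are superadditive: $\exp\E\ln\sum_iA_i\ge\sum_i\exp\E\ln A_i$ for nonnegative $A_i$. This follows by applying the inequality of arithmetic and geometric means to each $A_i/\sum_{i'}A_{i'}$. Also, $\E_T\ln R^i(x_T)=\rho\ln R^i(x)$. Using (\ref{eq:dom}) and then $1/\rho\ge1$, we get
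\[
g_2(x)\ge\Big(\sum_i\lambda\eta_iR^i(x)^\rho\Big)^{1/\rho}\ge\sum_i(\lambda\eta_i)^{1/\rho}R^i(x).
\]
In particular, $G=\sum_xg_2(x)>0$.

We next show that $G\le1$. Draw $X\sim\phi^2$ independently of $T$. The chain rule gives $H(X_T)\ge\sum_{j\in T}H(X_j\mid X_1,\ldots,X_{j-1})$ for each fixed $T$. Averaging yields Shearer's inequality $\E_TH(X_T)\ge\rho H(X)$. Therefore
\[
\E\ln h_T(X)=-D(\phi^2_S\|P)-\E_TH(X_T)\le-\rho H(X),
\]
and $\ln G=H(X)+\E\ln g_2(X)\le0$.

Hence $\phi^2\ge g_2$, and the log-sum inequality gives
\[
D(\mu\|\phi^2)\le\sum_i\eta_i\ln\frac{\eta_i}{(\lambda\eta_i)^{1/\rho}}=\frac1\rho\Big(\ln\frac1\lambda+qH(\eta)\Big).
\]
The result follows from $H(\eta)\le\ln L$.
\end{proof}

\begin{lemma}\label{le:minimum}
For every $\mu$, $D(\mu\|\phi^3)\le\alpha^{-1}(\ln(1/\lambda)+(1-\alpha)H(\mu))$.
\end{lemma}
\begin{proof}
Write $\|\cdot\|$ for the $\ell_{1/\alpha}$ norm. We first show that, for $a\in[0,\infty)^s$,
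\begin{equation}\label{eq:onedim}
\|a\|\le q\max_ia_i+\rho\sum_ia_i.
\end{equation}
We may assume that $a_1=\max_ia_i=1$. In the other coordinates, the left side is convex and the right side is affine, so it suffices to check the vertices of $[0,1]^{s-1}$. There the claim is $(1+j)^\alpha\le1+\rho j$ for integers $j\ge0$. Equality holds at $j=0$ and $j=1$, and concavity covers $j>1$.

For $f:\oS^N\to[0,\infty)$, define
\[
\Phi_N(f)=\E_T\sum_{y\in\oS^T}\ \max_{x:x_T=y}f(x).
\]
We claim that $\Phi_N(f)\ge\|f\|$, which is trivial for $N=0$. Let $f_i$ be $f$ with its last argument fixed to the $i$th rating. Conditioning on whether $N\in T$, and then using monotonicity of $\Phi_{N-1}$, induction, and (\ref{eq:onedim}), we find
\[
\Phi_N(f)=q\,\Phi_{N-1}\big(\max_if_i\big)+\rho\sum_i\Phi_{N-1}(f_i)\ge q\max_i\|f_i\|+\rho\sum_i\|f_i\|\ge\|f\|.
\]
For $f=\min_Th_T$, we have $\Phi_N(f)\le\sum_wP(w)=1$, so $\sum_xg_3(x)\le1$. By (\ref{eq:dom}), $f\ge\lambda\mu$. Thus $\phi^3\ge g_3\ge(\lambda\mu)^{1/\alpha}$, and substituting this into $D(\mu\|\phi^3)$ proves the lemma.
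\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
On $M$ honest vectors, $\|P-\mu_S\|_1$ and $\|\hat\mu-\mu\|_1$ are of order $M^{-1/2}$ in probability. Each algorithm therefore selects $\hat\mu$ with probability tending to one, and is consistent. Since $\hat\mu$ is supported within the support of $\mu$, for every $\delta>0$ we have, with probability tending to one,
\begin{equation}\label{eq:clean}
\psi^{Y_m}\le(1+\delta)\mu,\qquad H(\psi^{Y_m}_{[n]})\ge H(\mu_{[n]})-\delta\quad\text{for all $\nu$ and $n$.}
\end{equation}

Fix $0<\lambda<\lambda'<1-r$. With probability tending to one, each $w$ occurs at least $m\lambda'\mu_S(w)$ times in $Y_m$. On this event, the empirical PMF of $W=(Y_m,Z)$ satisfies $P\ge\lambda'\mu_S\ge\lambda\mu_S$ for every $Z$ of size $\ell$. If the algorithm selects $\hat\mu$ on $W$, then evaluating its test at complete vectors gives
\[
\hat\mu(x)\ge\lambda'\mu(x)-\rho^{-N}m^{-1/3}.
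\]
For large $m$, this implies $\hat\mu\ge\lambda\mu$ and $D(\mu_{[n]}\|\psi^W_{[n]})\le\ln(1/\lambda)$. Otherwise, the algorithm selects $\phi^i$. Marginalization does not increase divergence, so in either case $D(\mu_{[n]}\|\psi^W_{[n]})$ obeys the bound of the corresponding lemma. For $p^3$, we also use $H(\mu)\le\ln L$.

Finally, writing divergence as cross entropy minus entropy, (\ref{eq:clean}) gives
\[
nd_n^{\KL}\le(1+\delta)D(\mu_{[n]}\|\psi^W_{[n]})+\delta(1+N\ln s).
\]
Taking $\delta$ small and $\lambda$ close to $1-r$ proves the theorem.
\end{proof}

\subsection{Results for the Optimal Distortion}\label{app:optimal}

All upper bounds in Theorems \ref{th:all}--\ref{th:types} follow from Theorem \ref{th:upper}. For the lower bounds, Proposition \ref{pr:attack} shows that it suffices to exhibit confusable families with the required spread.

\begin{proof}[Proof of Theorem \ref{th:all}]
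Note that $1+(s-1)\rho=se^{-\kappa}$. The $s$ point masses on a single product have envelope $se^{-\kappa}$ and spread $\ln s$. Apply Lemma \ref{le:mixture}(b) to them with $b=N$ and $L=\lceil2u(se^{-\kappa})^N/r^2\rceil$. The resulting spread is at least $N\ln s-\ln(2L)=N\kappa-O(\ln N)$, which proves the limit.

Now let $s$ be a prime power and $r\le1/2$. Put $A=(se^{-\kappa})^N(1-r)/r\ge1$ and $k=\lceil\log_sA\rceil$. Then
\[
(N-k)\ln s\ge N\ln s-\ln(sA)=N\kappa+\ln\frac1{1-r}-\ln\frac sr.
\]
If $k>N$, the claimed lower bound is negative. Otherwise, it follows from Lemma \ref{le:code} with $\sigma=s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:segments}]
Fix a small $\epsilon>0$ and take the family of Lemma \ref{le:genre}. For $L=1$, let $b=\lfloor\ln(1/(1-r))/\ln V_0\rfloor$. By Lemma \ref{le:mixture}(a), the product PMFs $R^\theta$ form a confusable family with spread
\[
bI_0\ge\frac{1-\epsilon}\rho\Big(\ln\frac1{1-r}-\epsilon\Big).
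\]
This lower bound tends to $B_1$ as $\epsilon\to0$.

For large $L$, let $b$ be the largest integer with $2bN_0\ln(2s+2)V_0^b\le r^2L$. With $\epsilon$ fixed, $b\ln V_0=\ln L-O(\ln\ln L)$. Lemma \ref{le:mixture}(b) gives a confusable family in $\Seg_{bN_0,L}$ with spread at least
\[
\Big(\frac{1-\epsilon}\rho-1\Big)\ln L-O(\ln\ln L).
\]
Since $B_L/\ln L\to1/\rho-1$, letting $L\to\infty$ and then $\epsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:types}]
Let $k=\lfloor\log_2L\rfloor$, and let $N$ be the largest integer with $(2-q)^N\le1+2^kr/(1-r)$. Then $N\ln2\ge\alpha^{-1}\ln(2^kr/(1-r))-\ln2$. Since $2^k\ge L/2$,
\[
(N-k)\ln2\ge\Big(\frac1\alpha-1\Big)\ln\frac L2+\frac1\alpha\ln\frac r{1-r}-\ln2=B'_L-\frac1\alpha\ln\frac2r.
\]
If $N\le k$, the claimed lower bound is at most zero. Otherwise, it follows from Lemma \ref{le:code} with $\sigma=2$.
\end{proof}

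\begin{proof}[Proof of Proposition \ref{pr:binary}]
Use the cosets from Lemma \ref{le:code} with $\sigma=2$. The coset is uniform and independent of $W_m$, so the new user's type $x$ is uniform on $\{0,1\}^N$ and independent of $W_m$. Each $x_{\nu_j}$ is thus a fair coin independent of $(W_m,x^{j-1})$, which proves the first claim.

Given the coset, $x_{\nu_j}$ is either determined by $x^{j-1}$ or is a fair coin given $x^{j-1}$. Which case occurs depends only on $C$, $\nu$, and $j$. The second occurs exactly $k$ times, since the entropy of each population is $k\ln2$. Predictions based on $\mu^c$ therefore have average accuracy $1-k/(2N)$. At each of the $N-k$ determined positions, the mean predicted by $\mu^c$ is $x_{\nu_j}$ itself. Its expected squared distance from any function of $(W_m,x^{j-1})$ is at least $1/4$.

For a consistent algorithm, $\psi^{Y_m}\to\mu^c$ in probability, and so its clean predictions converge on every history of positive probability under $\mu^c$. All quantities involved are bounded, so replacing $\mu^c$ by $\psi^{Y_m}$ changes these expectations by $o(1)$. This proves the second claim.
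\end{proof}

\section{Table of Notation}\label{app:notation}
\begin{center}
\begin{tabular}{|r|l|}
\hline
Notation&Description\\
\hline
$N$, $s$&Numbers of products and of rating levels.\\
$q$, $\rho$&Probabilities that an honest rating is missing and shown.\\
$r$&Probability that a training vector is manipulated.\\
$\mu$, $\mu_S$&A population and the PMF of its ratings vectors.\\
$Y_m$, $Z_m$, $W_m$&Honest, manipulated, and combined training data.\\
$\psi^W$&PMF over types induced by predictions based on $W$.\\
$\All_N$, $\Seg_{N,L}$, $\Typ_{N,L}$&All populations, and those with at most $L$ segments or types.\\
$\Delta(\mathcal M)$&Optimal total distortion of algorithms consistent on $\mathcal M$.\\
$\kappa$, $\alpha$&$\ln(1/(1-q+q/s))$ and $\log_2(2-q)$.\\
\hline
\end{tabular}
\end{center}

\end{document}
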